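# The cost of exact and approximate determinants of interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of the determinant of an $n\times n$ interval matrix can be found by inspecting its $2^{n^2}$ vertex matrices. For regularity, linear systems and positive definiteness, classical theorems shorten such a search to $2^{O(n)}$ matrices. We prove that, under the Exponential Time Hypothesis (ETH), this is impossible for the determinant. The maximum determinant requires time $2^{\Omega(n^2)}$ even if the midpoint is the identity matrix and the radii are exponentially small. This problem is also NP-hard, which answers a question of Horáček, Hladík and Matějka. The same bounds hold for the minimum determinant of a symmetric positive definite interval matrix.

We then determine, under ETH and up to polylogarithmic factors in the exponent, the time needed to approximate the largest absolute value of the determinant within a factor $\exp(n^a)$, for fixed rational $0\le a<1$. For strongly regular matrices it is $2^{n^{2-a}}$, and a new enclosure method attains it. For general matrices it remains $2^{n^2}$.

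## 1. Introduction

Enclosures of interval determinants are used in robotics, in computer graphics and in tests of Chebyshev systems. Horáček, Hladík and Matějka [11] compared the available methods and found that they depend heavily on preconditioning, which moves the midpoint to the identity matrix. For a regular matrix with identity midpoint they showed that the minimum determinant has a closed form. They asked whether the maximum can be computed in polynomial time.

In this work we show that it cannot, unless P = NP. Under ETH much more is true: exhaustive search is optimal up to a constant in the exponent. The determinant is therefore far harder than checking regularity or solving an interval linear system. Next, we ask how much time can be saved by accepting overestimation. The answer depends on strong regularity, the condition under which preconditioning by the midpoint inverse gives a regular matrix.

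The table shows the worst-case deterministic time for computing $\max\{|\det A|: A\in\mathbf A\}$. All lower bounds assume ETH. Factors polynomial in the input length are omitted, and $\tilde\Theta$ hides powers of $\log n$.

| Accuracy | Strongly regular matrices | General matrices |
|---|---|---|
| exact | $2^{\Theta(n^2)}$ (Theorem 4.2) | $2^{\Theta(n^2)}$ |
| factor $\exp(n^a)$, fixed rational $0\le a<1$ | $2^{\tilde\Theta(n^{2-a})}$ (Corollary 5.2, Theorem 6.2) | $2^{\tilde\Theta(n^2)}$ (Theorem 6.3) |

The lower bounds for strongly regular matrices already hold with identity midpoint. We also treat the minimum determinant of a symmetric positive definite interval matrix (Theorem 4.3), whose maximum is polynomially computable by [11].

## 2. Basic notation and definitions

An interval matrix is a set $\mathbf A=\{A: |A-A_c|\le A_\Delta\}$, with rational midpoint $A_c$ and radius $A_\Delta$. Absolute values and inequalities are entrywise. A *vertex matrix* satisfies $|A-A_c|=A_\Delta$. If $A_c$ and $A_\Delta$ are symmetric, $\mathbf A^S$ denotes the set of symmetric members.

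The set $\det(\mathbf A)=\{\det A:A\in\mathbf A\}$ is an interval. Its upper endpoint is $\overline{\det}(\mathbf A)$, and its magnitude is $\operatorname{mag}\det(\mathbf A)=\max_{A\in\mathbf A}|\det A|$.

We write $e$ for the vector of ones, $e_a$ for a unit vector and $\varrho$ for the spectral radius. An unmarked norm is the Euclidean or Frobenius norm. A *signing* of $W\ge0$ is a matrix $Y$ with $|Y|=W$. A *switching* multiplies some rows and the corresponding columns by $-1$. The notation $O^*$ hides factors polynomial in the input length.

**Definition 2.1 (Strong regularity).** $\mathbf A$ is strongly regular if $A_c$ is nonsingular and $\varrho(|A_c^{-1}|A_\Delta)<1$.

**Definition 2.2 (Approximation).** A number $x$ approximates $x^*\ge0$ within a factor $f$ if $x^*/f\le x\le fx^*$.

If an enclosure of $\det(\mathbf A)$ is at most $f$ times wider than $\det(\mathbf A)$, then its magnitude approximates $\operatorname{mag}\det(\mathbf A)$ within $1+2f$. Thus the reductions of Section 6 also limit the width of enclosures.

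We use ETH in the following equivalent form [13]: there is $c>0$ such that satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in deterministic time $O^*(2^{c\mu})$.

Finally, apply the Cauchy–Binet formula to $\binom{I}{T}$ and $\binom{I}{T'}$, followed by the Cauchy–Schwarz inequality. This gives

$$
\det(I+T'^TT)^2\le\det(I+T^TT)\,\det(I+T'^TT'). \tag{2.1}
$$

## 3. What was known so far

**Proposition 3.1** ([11]). *Both endpoints of $\det(\mathbf A)$ are attained at vertex matrices. If $A_c=I$ and $\varrho(A_\Delta)<1$, the lower endpoint is $\det(I-A_\Delta)$.*

Computing $\det(\mathbf A)$ is NP-hard [15]. So are relative approximation of both endpoints and absolute approximation [11]. These results rest on the hardness of checking regularity [18], so they do not apply to matrices known to be regular. They also cannot give a bound beyond $2^{O(n)}$, because $4^n$ vertex matrices suffice for checking regularity and for solving regular systems [19]. For positive definiteness, $2^{n-1}$ vertex matrices suffice [21]. With identity midpoint, regular systems are even solvable in polynomial time [20].

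Tractable classes are surveyed in [10]. Colbrook and Stepaniants [6] recently proved NP-hardness of the determinant range for regular tridiagonal matrices, which have $O(n)$ interval entries. For identity midpoint and equal radii, Brent, Osborn and Smith [5] gave an upper bound that is attained by means of skew-Hadamard matrices. Selecting $n$ vectors of largest determinant from an explicit list is hard to approximate within some factor $c^n$ [7], but there exhaustive search is much cheaper. An ETH bound of the form $2^{\Omega(n^2)}$ is known for list edge colouring [14].

We need two known tools. The first is the quasi-linear PCP theorem of Dinur [8], building on [4], combined with the linear-size reductions of [16, 1]. Write $\operatorname{mc}(G)$ for the size of a maximum cut.

**Lemma 3.2.** *There are constants $C_0$ and rational $\gamma\in(0,1)$ with the following property. From a 3-CNF formula with $\mu$ clauses, $\mu$ large, one can construct in polynomial time an integer $K$ and a graph $G$ of maximum degree at most 3. The graph has $N=2^m$ vertices, where $\mu\le N\le\mu\log^{C_0}\mu$. If the formula is satisfiable, then $\operatorname{mc}(G)\ge K$. Otherwise $\operatorname{mc}(G)\le K-\gamma N$.*

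The second is Beneš routing, which has long been used in PCP constructions [17].

**Lemma 3.3** ([3, 22]). *Let $(a_1,\dots,a_{2m-1})=(1,2,\dots,m,\dots,2,1)$. Given a permutation $\pi$ of $\mathbb F_2^m$, one can find in time polynomial in $2^m$ sequences $x=x_0,x_1,\dots,x_{2m-1}=\pi(x)$, one for each $x$, such that $x_t-x_{t-1}\in\{0,e_{a_t}\}$ and every map $x\mapsto x_t$ is a bijection.*

## 4. Exact bounds – special cases

### 4.1. Balanced signings

For a square matrix $Y$ put $b(Y)=\|Ye\|^2+\|Y^Te\|^2$. Call $Y$ *balanced* if $b(Y)=0$. The next lemma stores a formula in a matrix whose order is only the square root of the number of clauses.

**Lemma 4.1.** *From a 3-CNF formula with $\mu$ clauses one can construct in polynomial time a positive integer matrix $W$ of order $q=O(\sqrt\mu)$ that has a balanced signing if and only if the formula is satisfiable.*

*Proof.* All variables take values $\pm1$. Replace each clause $l_1\vee l_2\vee l_3$ by

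$$l_1+l_2+x+x'=0,\qquad -x+l_3+x_0+x''=0,$$

where $x,x',x''$ are new and $x_0$ is common to all clauses. Negating all variables preserves solutions, so we may assume $x_0=-1$. The two equations are then solvable exactly when some $l_i=1$.

Give each occurrence of a variable its own copy, and chain the copies by equalities. We obtain $O(\mu)$ homogeneous equations with coefficients $\pm1$. Each has at most four variables, and each variable is in at most three equations.

Colour the variables greedily with ten colours so that variables in a common equation have different colours. Split the colour classes into $O(\sqrt\mu)$ groups of size at most $s=\lceil\sqrt\mu\rceil$, called *rows*. Two equations conflict if they use variables from a common row. An equation conflicts with at most $12s$ others, so the equations can be split into $12s+1$ conflict-free groups, called *columns*.

Place each occurrence in the cell given by the row of its variable and the column of its equation. Distinct occurrences get distinct cells. Pad the grid to a square, and give each cell an unknown $y_{ij}=\pm1$.

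The system now consists of equalities within rows and equations within columns. In each row and each column, multiply the equations by distinct powers of 5 and add them. Every left-hand side is an integer of absolute value at most 4, so the resulting system is equivalent. It has the form

$$
\sum_jP_{ij}y_{ij}=0\quad\text{for all }i,\qquad \sum_iQ_{ij}y_{ij}=0\quad\text{for all }j, \tag{4.1}
$$

with integer matrices $P$ and $Q$.

Let $\kappa=1+\sum_{i,j}(|P_{ij}|+|Q_{ij}|)$ and $z_{ij}=3^{i+j}\kappa$. Let $W$ consist of the $2\times2$ blocks

$$\begin{pmatrix}z_{ij}+P_{ij}+Q_{ij}&z_{ij}+Q_{ij}\\ z_{ij}+P_{ij}&z_{ij}\end{pmatrix}.$$

In any signing, the sum of a row in block row $i$ is $2\kappa\sum_j\epsilon_j3^{i+j}+r$. Here $|r|<2\kappa$, and $\epsilon_j\in\{0,\pm1\}$ is the average of the two signs of that row in block $j$. The sum can vanish only if all $\epsilon_j=0$. The same holds for columns.

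Hence every block of a balanced signing has the sign pattern $y_{ij}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. For such patterns the row and column sums are, up to sign, the left-hand sides of (4.1). ∎

Both reductions below use the following expansion. Let $Z$ be an integer matrix with $\|Z\|^2=f\ge2$, and let $0<\varepsilon\le f^{-2}$. The $j$-th elementary symmetric function of the eigenvalues of $Z^TZ$ is at most $f^j/j!$. Therefore

$$
\det(I\pm\varepsilon^2Z^TZ)=1\pm\varepsilon^2f+\frac{\varepsilon^4}{2}\bigl(f^2-\|Z^TZ\|^2+\theta\bigr),\qquad|\theta|<\tfrac12. \tag{4.2}
$$

Thus, for fixed $f$, the determinant determines the integer $\|Z^TZ\|^2$, and a larger value of this integer gives a smaller determinant.

### 4.2. Matrices with $A_c=I$

**Theorem 4.2 (Identity midpoint).** *Computing $\overline{\det}(\mathbf A)$ is NP-hard for matrices with $A_c=I$ and a symmetric radius satisfying $\|A_\Delta\|_\infty\le2^{-n}$. Under ETH there is $c>0$ such that it cannot be done in time $O^*(2^{cn^2})$.*

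*Proof.* Take $W$ from Lemma 4.1 and put $w=\|W\|^2$ and $n=2q+2$. Define

$$R=\begin{pmatrix}0&we^T\\ we&W\end{pmatrix},\qquad A_\Delta=\varepsilon\begin{pmatrix}0&R\\R^T&0\end{pmatrix},$$

where $f=\|R\|^2$ and $\varepsilon=2^{-n}f^{-2}$. Then $\|A_\Delta\|_\infty\le\varepsilon f\le2^{-n}$.

The vertex matrices are $\left(\begin{smallmatrix}I&\varepsilon Z\\-\varepsilon Z'^T&I\end{smallmatrix}\right)$, where $Z$ and $Z'$ are signings of $R$. Their determinants are $\det(I+\varepsilon^2Z'^TZ)$. By (2.1), the maximum is attained with $Z'=Z$. By (4.2), it determines the minimum of $\|Z^TZ\|^2$ over all signings of $R$.

Changing signs of rows and columns of $Z$ does not change its singular values. So we may assume $Z=\left(\begin{smallmatrix}0&we^T\\we&Y\end{smallmatrix}\right)$ with $|Y|=W$. Direct multiplication gives

$$\|Z^TZ\|^2=2q^2w^4+2w^2\,b(Y)+\|Y^TY\|^2 .$$

Here $0\le\|Y^TY\|^2\le w^2$, and $b(Y)$ is a nonnegative integer. The minimum is therefore at most $2q^2w^4+w^2$ exactly when $W$ has a balanced signing. Since $n^2=O(\mu)$, both assertions follow. ∎

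In particular, under ETH no rule can list $2^{o(n^2)}$ test matrices containing a maximizer in time $O^*(2^{o(n^2)})$, even if the list depends on the input.

### 4.3. Symmetric positive definite matrices

**Theorem 4.3 (Minimum determinant).** *Computing $\min\{\det A:A\in\mathbf A^S\}$ is NP-hard, even if every $A\in\mathbf A^S$ has unit diagonal and is strictly diagonally dominant, hence positive definite. Under ETH there is $c>0$ such that it cannot be done in time $O^*(2^{cn^2})$.*

*Proof.* Keep $W$ and $w$, and put $\Pi=qI-ee^T$, so that $\Pi^2=q\Pi$. Let $\mathbf A^S$ consist of the matrices of order $4q$

$$\begin{pmatrix}I&\varepsilon Z\\ \varepsilon Z^T&I\end{pmatrix},\qquad Z=\begin{pmatrix}0&w\Pi\\w\Pi&Y\end{pmatrix},\qquad|Y|\le W.$$

Here $\varepsilon=f^{-2}$, and $f$ is the common value of $\|Z\|^2$ for $|Y|=W$. The off-diagonal absolute row sums are at most $\varepsilon f<1$.

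The function $\ln\det$ is concave on positive definite matrices, so the minimum is attained with $|Y|=W$. The determinant equals $\det(I-\varepsilon^2Z^TZ)$. By (4.2), its minimum determines the maximum of

$$
\begin{aligned}
\|Z^TZ\|^2&=2w^4\|\Pi^2\|^2+2w^2\bigl(\|\Pi Y\|^2+\|Y\Pi\|^2\bigr)+\|Y^TY\|^2\\
&=c_0-2qw^2\,b(Y)+\|Y^TY\|^2,
\end{aligned}
$$

where $c_0=2w^4\|\Pi^2\|^2+4q^2w^3$. This maximum is at least $c_0$ exactly when $W$ has a balanced signing. ∎

## 5. Enclosures of determinants – strongly regular case

Our method selects some entries greedily, enumerates their endpoints, and fixes the other entries at their midpoints. After changing the sign of a row if necessary, we may assume $\det A_c>0$. Then all determinants in a strongly regular $\mathbf A$ are positive.

**Theorem 5.1 (Partial enumeration).** *Let rationals $\tau>0$ and $\rho$ be given, with $\varrho(|A_c^{-1}|A_\Delta)<\rho<1$. Put $\lambda=-\ln(1-\rho)$. In time $O^*(2^{2\lambda^2n^2/(\rho\tau)})$ one can compute $d_1,d_2$ such that*

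$$[d_1,d_2]\subseteq\det(\mathbf A)\subseteq[\exp(-\tau)\,d_1,\ \exp(\tau)\,d_2].$$

*Proof.* Put $M=A_c^{-1}$ and $P=|M|A_\Delta$. Define

$$v=(I-P/\rho)^{-1}e,\qquad u=A_\Delta v,\qquad\eta=1/\rho-1.$$

Then $v>0$ and $Pv\le\rho v$. Choose a rational $\delta$ between $\rho\tau/(2\lambda n)$ and $\rho\tau/(\lambda n)$.

Start with $S=A_\Delta$. As long as some entry violates

$$
S_{ij}v_j\le\delta\,(Sv+\eta u)_i, \tag{5.1}
$$

replace it by zero. Each replacement in row $i$ multiplies $(Sv+\eta u)_i$ by less than $1-\delta$. This quantity starts at $(1+\eta)u_i$ and stays at least $\eta u_i$, and $(1+\eta)/\eta=\exp(\lambda)$. So there are at most $\lambda/\delta$ replacements per row.

Consequently $R=A_\Delta-S$ has at most $2\lambda^2n^2/(\rho\tau)$ nonzero entries. Compute $[d_1,d_2]=\det([A_c-R,A_c+R])$ by enumerating vertex matrices.

Every $A\in\mathbf A$ can be written as $A_c+X+X'$ with $|X|\le R$ and $|X'|\le S$. Then

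$$\det A=\det(A_c+X)\det(I+T'),\qquad T'=(I+MX)^{-1}MX'.$$

The Neumann series gives $|T'|\le T:=HS$, where $H=(I-|M|R)^{-1}|M|\ge0$. Moreover,

$$|M|(Sv+\eta u)=(1+\eta)Pv-|M|Rv\le(I-|M|R)v,$$

so $H(Sv+\eta u)\le v$. Since $Sv\le u$, this gives $Tv\le\rho v$. Together with (5.1) it also gives $T_{kj}v_j\le\delta v_k$ for all $k,j$. Hence, for $r\ge1$,

$$(T^r)_{jj}v_j\le\delta\,(T^{r-1}v)_j\le\delta\rho^{r-1}v_j.$$

It follows that

$$|\ln\det(I+T')|\le\sum_{r\ge1}\frac{\operatorname{tr}T^r}{r}\le\frac{n\delta\lambda}{\rho}\le\tau. \qquad∎$$

For the magnitude we do not need a margin of regularity.

**Corollary 5.2.** *For every strongly regular $\mathbf A$ and rational $0<\tau\le n$, the number $\operatorname{mag}\det(\mathbf A)$ can be approximated within $\exp(\tau)$ in time*

$$O^*\bigl(2^{O((n^2/\tau)\ln^2(2n/\tau))}\bigr).$$

*Proof.* Put $\rho=1-\tau/(2n)$. For complex $z$ with $|z|\le1$ we have

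$$(1+\rho)|1+z|\le|1+\rho z|+|\rho+z|\le2|1+\rho z|.$$

Apply this to the eigenvalues of $A_c^{-1}X$, where $|X|\le A_\Delta$. It shows that replacing $A_\Delta$ by $\rho A_\Delta$ decreases the magnitude by a factor of at most $(2/(1+\rho))^n\le\exp(\tau/2)$. Now apply Theorem 5.1 to the smaller interval matrix, with this $\rho$ and accuracy $\tau/2$. ∎

When $A_c=I$, Corollary 5.2 and Proposition 3.1 together give both endpoints, the lower one exactly.

## 6. Approximations

The gap in Section 4 is exponentially small, so we need a different construction. We subdivide the graph of Lemma 3.2 and place its vertices in the cells of a matrix of order about $N/d$, with at most $d$ vertices in each row and column. The parameter $d$ will trade accuracy against size.

### 6.1. Cuts in a signed network

Identify the vertices of $G$ with the words of $\mathbb F_2^m$. Fix $d=2^\ell$ with $2\le\ell\le m/2$, and put $k=m-\ell$. Let $\pi_1,\pi_2:\mathbb F_2^m\to\mathbb F_2^k$ delete the last and the first $\ell$ coordinates, respectively.

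**Tags.** The *tag graph* $\mathcal T$ consists of five closed chains that share only a base vertex $o$. Each chain has $2m+1$ stages. A stage joins two consecutive *junction* tags by two alternative paths of length two, each with its own *middle* tag. The base $o$ is a junction.

Every edge carries a *shift* in $\mathbb F_2^m$.

- The first and last stages of a chain are *sign stages*. Their alternatives have the shifts $(e_1,e_2)$ and $(e_2,e_1)$.
- In the $t$-th stage between them, the alternatives have the shifts $(0,0)$ and $(e_{a_t},0)$, with $a_t$ from Lemma 3.3.

The graph $\mathcal T$ has $\Theta(m)$ vertices. More precisely, it has at most $40m$ vertices, at most $50m$ edges and maximum degree 20.

**Lifts.** Let $\Lambda$ be the graph on $V(\mathcal T)\times\mathbb F_2^m$ in which $(t,x)$ and $(t',x')$ are adjacent if $tt'$ is an edge with shift $x+x'$. Define $G_i$ on $V(\mathcal T)\times\mathbb F_2^k$ in the same way, with all shifts projected by $\pi_i$. Put $\phi_i(t,x)=(t,\pi_ix)$.

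Direct the edges of $G_1$ from junctions to middles, and those of $G_2$ from middles to junctions. Every vertex of $G_i$ is then a source or a sink.

**Signs.** On the cube $\mathbb F_2^k$ put

$$h(z,z)=1,\qquad h(z,z+e_a)=(-1)^{z_1+\dots+z_a}.$$

This is a skew-symmetric version of the signing used by Huang [12]. Reversing an arc of the cube changes the sign of $h$, and the product of $h$ around any square is $-1$.

Give the arc $(t,z)\to(t',z')$ of $G_i$ the sign $h(z,z')$. The sign $s(uu')$ of an edge of $\Lambda$ is the product of the signs of its two images.

In a sign stage, the two alternatives from a given vertex end at the same vertex and have opposite sign products. Indeed, their arcs in $G_2$ are positive. Their arcs in $G_1$ run along the four sides of a square, with exactly two reversed.

**Wires.** Split the edges of $G$ greedily into five matchings, assign one chain to each matching, and orient the edges arbitrarily. For each matching, extend the map $v+e_1+e_2\mapsto v'+e_1+e_2$, over its edges $(v,v')$, to a permutation and apply Lemma 3.3.

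Every edge $g=(v,v')$ thus gets a path of length $4m+2$ in $\Lambda$ from $(o,v)$ to $(o,v')$, called its *wire*. Wires meet only in base vertices, and wires of one matching are disjoint.

The alternatives in the sign stages are still free. Given $\xi\in\{\pm1\}^{V(G)\cup E(G)}$, choose the first so that its sign product is $\xi_v\xi_g$. Choose the last so that the sign product of the whole wire is $-\xi_v\xi_{v'}$.

Let $\Gamma_\xi$ consist of the base vertices and the wires. For signs $y_u=\pm1$ on its vertices, put

$$\Psi(y)=\sum_{uu'\in E(\Gamma_\xi)}s(uu')\,y_uy_{u'},\qquad\Psi^*=4m|E(G)|+2K.$$

**Lemma 6.1.** *The following hold for every $\xi$.*

(a) *The maps $\phi_i$ preserve tags and are $d$-to-one. A vertex $u$ is determined by $(\phi_1u,\phi_2u)$.*

(b) *Two vertices of $\Gamma_\xi$ are adjacent if and only if their images are adjacent in both $G_1$ and $G_2$.*

(c) *$\Gamma_\xi$ is bipartite and has $p\le7mN$ vertices, with $p$ independent of $\xi$.*

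(d) *If the formula is satisfiable, then $\max\Psi\ge\Psi^*$. Otherwise $\max\Psi\le\Psi^*-2\gamma N$.*

*Proof.* The kernels of $\pi_1$ and $\pi_2$ intersect trivially. This gives (a), and it gives (b) for $\Lambda$. Every edge of $\Lambda$ has a middle endpoint, and a middle vertex of $\Gamma_\xi$ has both its neighbours in $\Gamma_\xi$. So $\Gamma_\xi$ is an induced subgraph, and (b) follows.

Junctions and middles form the bipartition, and $p=N+(4m+1)|E(G)|\le7mN$. This is (c).

For (d), write $y_{(o,v)}=\xi_vx_v$. The terms of $\Psi$ on the wire of $(v,v')$ have product $-x_vx_{v'}$. By choosing the inner signs, we can make all these terms positive if $x_v\ne x_{v'}$. Otherwise the best we can do is all but one. Hence $\max\Psi=4m|E(G)|+2\operatorname{mc}(G)$. ∎

### 6.2. Matrices with $A_c=I$

**Theorem 6.2 (Approximation with identity midpoint).** *There is a constant $C$ such that the following hold for matrices with $A_c=I$, $\|A_\Delta\|_\infty=O(\log^{-5}n)$ and entries of $O(\log n)$ bits.*

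1. *Approximating $\overline{\det}(\mathbf A)$ within $\exp(n/\log^Cn)$ is NP-hard.*
2. *Under ETH, for no fixed rational $0\le a<1$ can $\overline{\det}(\mathbf A)$ be approximated within $\exp(n^a)$ in time $O^*(2^{n^{2-a}/\log^Cn})$.*

*Proof.* Take $\xi\equiv1$ and write $\Gamma=\Gamma_\xi$. Put

$$D=50m,\qquad\alpha=\frac{\gamma}{5D^6},\qquad\beta=\frac{\alpha^2}{d},\qquad\sigma=D\alpha.$$

*Step 1: the matrix.* Form a digraph from $G_1$, $G_2$ and two copies $Q_1,Q_2$ of the cube $\mathbb F_2^k$. The following arcs are *heavy* and have weight $\alpha$:

- the arcs of $G_i$;
- both orientations of every edge of $Q_i$;
- one *link* for each vertex $(t,z)$ of $G_i$. It goes from $z\in Q_i$ to $(t,z)$ if $(t,z)$ is a source, and in the opposite direction if $(t,z)$ is a sink.

For $u\in V(\Gamma)$, one of $\phi_1u,\phi_2u$ is a sink and the other is a source. Add a *light* arc of weight $\beta$ from the sink to the source.

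Let $A_\Delta$ be the weighted adjacency matrix. Its order is $n=\Theta(mN/d)$, and all its row and column sums are at most $\sigma\le1/2$. For a signing $X$ of $A_\Delta$,

$$
\ln\det(I+X)=\sum_{r\ge1}\frac{(-1)^{r-1}}{r}\operatorname{tr}X^r \tag{6.1}
$$

is a sum over closed walks. A directed cycle of length $r$ contributes $(-1)^{r-1}$ times the product of its entries.

Only light arcs join $G_1\cup Q_1$ with $G_2\cup Q_2$, so a closed walk contains an even number of them. Each light arc is followed by an arc of $G_1$ or $G_2$. By Lemma 6.1(b), the closed walks of length at most four that contain a light arc are 4-cycles, one for each edge of $\Gamma$.

The heavy cycles of length at most four will be called *short*. They are:

- the 2-cycles and directed squares of $Q_i$;
- for each arc $(t,z)\to(t',z')$ of $G_i$, the cycle $z\to(t,z)\to(t',z')\to z'\to z$, without its last arc if $z=z'$.

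Every other closed walk of length at most four is a concatenation of two 2-cycles of $Q_i$.

The *standard* signs of heavy arcs are given by $h$ on $G_i$ and $Q_i$, and by $+1$ on links. With these signs, every short cycle contributes positively to (6.1). Call a short cycle *violated* if it contributes negatively.

*Step 2: few violations imply nearly standard signs.* We use an isoperimetric property of the cube; compare [9]. Suppose its edges are labelled $\pm1$ and $b$ squares have negative product. Then some switching leaves at most $b$ negative edges.

To prove this, split the cube into two facets with $b'\le b''$ negative squares. Switch vertices of the second facet so that all connecting edges are positive. Apply induction to the first facet and copy its switching to the second. The labels of the two facets differ on exactly $b-b'-b''$ edges. So at most $2b'+(b-b'-b'')\le b$ edges remain negative.

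Now let $X$ violate $b$ short cycles, of which $b_2$ are 2-cycles. Label each edge of $Q_i$ by the ratio of the actual to the standard sign on its arc leaving the endpoint of even weight. A square with negative label product is violated or contains a violated 2-cycle. There are at most $kb$ such squares in the two cubes. After a switching, at most $2kb+b\le3kb$ cube arcs are therefore nonstandard.

Switch the vertices of $G_i$ so that all links are positive. If an arc of $G_i$ is now nonstandard, its short cycle is violated or contains a nonstandard cube arc. A cube arc lies on at most $D$ of these cycles. Altogether, at most $3kb(1+D)+b\le D^2b$ heavy arcs are nonstandard. Switchings do not change the determinant.

*Step 3: standard signs are optimal.* Reset these arcs to their standard signs. The short cycles increase (6.1) by at least $2\alpha^2b_2+2\alpha^4(b-b_2)$.

Among the concatenations of two 2-cycles, at most $8kb_2$ walks change sign, counted with their starting points. They cost at most $4k\alpha^4b_2\le\alpha^2b_2$. The gain so far is thus at least $\alpha^4b$.

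Resetting one arc changes the terms with $r\ge5$ by at most

$$2\alpha\sum_{r\ge5}\sigma^{r-1}\le4D^4\alpha^5.$$

It changes the light 4-cycles by at most $2d\alpha^2\beta^2\le2\alpha^6$. All resets together therefore cost at most $D^2b\cdot5D^4\alpha^5\le\alpha^4b$. So the determinant does not decrease, and some maximizer has standard heavy signs.

*Step 4: the light arcs.* Let $F$ be the heavy part with standard signs, and let $y_u$ be the sign of the light arc of $u$. Then

$$\ln\det(I+X)=\ln\det(I+F)-\alpha^2\beta^2\Psi(y)+\Delta,$$

where $\Delta$ comes from closed walks of length $r\ge5$ that contain light arcs.

Such a walk contains at least two light arcs. Between two given vertices, the walks of length $r-1$ that contain a light arc have total weight at most $(r-1)\beta\sigma^{r-2}$. This follows from the bounds on row and column sums. Hence

$$|\Delta|\le p\beta^2\sum_{r\ge5}r\sigma^{r-2}\le84mN\beta^2\sigma^3\le\tfrac12\gamma N\alpha^2\beta^2.$$

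Since $\Gamma$ is bipartite, $\max(-\Psi)=\max\Psi$. By Lemma 6.1(d), $\ln\overline{\det}(\mathbf A)$ is at least

$$\ln\det(I+F)+\alpha^2\beta^2(\Psi^*-\gamma N/2)$$

for satisfiable formulas. For unsatisfiable formulas it is below this computable threshold by at least

$$\omega=\gamma N\alpha^2\beta^2=\Omega\bigl(N/(d^2m^{36})\bigr).$$

An approximation within $\exp(\omega/3)$ therefore decides satisfiability.

*Step 5: the choice of $d$.* For $d=4$ we have $\omega=\Omega(n/\log^{37}n)$, which proves the first assertion.

For the second, let $d$ be the largest power of two with $d^{2-a}\le N^{1-a}/m^{38}$. For large $N$ we have $4\le d\le\sqrt N$, and

$$\omega/n^a=\Omega(m),\qquad n^{2-a}=O(Nm^{40}),\qquad\log n=\Theta(m).$$

With $C=C_0+41$, the assumed algorithm would decide satisfiability in time $2^{o(\mu)}$. ∎

### 6.3. General matrices

Without strong regularity, even very crude approximation needs nearly exhaustive search.

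**Theorem 6.3 (Approximation in general).** *Under ETH there is a constant $C$ such that $\operatorname{mag}\det(\mathbf A)$ cannot be approximated within $\exp(n/\log^3n)$ for general interval matrices in time $O^*(2^{n^2/\log^Cn})$.*

*Proof.* Take $d=2^{\lfloor m/2\rfloor}$. Let $F_i$ be the symmetric signed adjacency matrix of $G_i$, with directions ignored. The eigenvalues of $\Phi_i=I+F_i/40$ lie in $[1/2,3/2]$. Let $\beta$ be the largest integer power of two with $\beta^2\le\gamma/(33600\,md)$.

Let $R_\xi$ have entry $\beta$ at $(\phi_1u,\phi_2u)$ for each $u\in V(\Gamma_\xi)$, and zeros elsewhere. Define $\mathbf A_\xi$ by

$$A_c=\begin{pmatrix}\Phi_1^{-1}&0\\0&\Phi_2^{-1}\end{pmatrix},\qquad A_\Delta=\begin{pmatrix}0&R_\xi\\R_\xi^T&0\end{pmatrix}.$$

Its order is $n=\Theta(m\sqrt N)$. Signings $Z$ of $R_\xi$ correspond to sign vectors $y$. Put $T=\Phi_1^{1/2}Z\Phi_2^{1/2}$. Taking a Schur complement and using (2.1), we get

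$$\operatorname{mag}\det(\mathbf A_\xi)=\det A_c\cdot\max_y\det(I+T^TT).$$

Nonzero entries of $Z$ in a common row or column have the same tag, and vertices with the same tag are not adjacent. So $\operatorname{tr}(Z^TF_1Z)=\operatorname{tr}(ZF_2Z^T)=0$. By Lemma 6.1(b),

$$\|T\|^2=\operatorname{tr}(Z^T\Phi_1Z\Phi_2)=\beta^2\bigl(p+\Psi(y)/800\bigr).$$

Also $\|T^TT\|^2\le(3/2)^4\|Z^TZ\|^2$. From $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, we obtain

$$
\|T\|^2-3\|Z^TZ\|^2\le\ln\det(I+T^TT)\le\|T\|^2. \tag{6.2}
$$

Put $t^*=\beta^2(p+\Psi^*/800)$. If the formula is unsatisfiable, (6.2) gives

$$\ln\det(I+T^TT)\le t^*-\gamma N\beta^2/400$$

for all $\xi$ and $y$.

Suppose the formula is satisfiable, and fix a maximum cut $x\in\{\pm1\}^{V(G)}$. Put $y_{(o,v)}=\xi_vx_v$. Extend $y$ along each wire so that all terms of $\Psi$, except possibly the last one on the wire, are positive. Then $\Psi(y)\ge\Psi^*$. Put $y_u=0$ for vertices of $\Lambda$ outside $\Gamma_\xi$.

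We view $y_u$ as a function of $\xi$. At a base vertex it is $x_v\xi_v$. For the wire of $g=(v,v')$ there are three further cases.

- At a middle vertex of the first stage, $y_u$ is a fixed sign times $\xi_v$, multiplied by an indicator depending on $\xi_v\xi_g$.
- At a middle vertex of the last stage, it is a fixed sign times $\xi_g$, multiplied by an indicator depending on $\xi_g\xi_{v'}$.
- At every other inner vertex, it is a fixed sign times $\xi_g$.

Thus each $y_u$ is an odd function of at most two coordinates of $\xi$. Distinct vertices with the same tag use disjoint sets of coordinates, because each chain carries a matching.

Draw $\xi$ from an 8-wise independent uniform distribution. One with support of polynomial size can be constructed in polynomial time [2]. Consider

$$\|Z^TZ\|^2=\sum_{i,i',j,j'}Z_{ij}Z_{ij'}Z_{i'j}Z_{i'j'}.$$

The terms with $i=i'$ or $j=j'$ sum to at most $2dp\beta^4$. Every other term vanishes identically or involves four distinct vertices with the same tag, and so has mean zero. Hence some $\xi$ in the support has $\|Z^TZ\|^2\le2dp\beta^4$. For this $\xi$, (6.2) gives

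$$\ln\det(I+T^TT)\ge t^*-6dp\beta^4\ge t^*-\gamma N\beta^2/800.$$

The gap between the two cases is at least $\gamma N\beta^2/800=\Omega(n/\log^2n)$. So running the assumed algorithm on $\mathbf A_\xi$ for every $\xi$ in the support decides satisfiability. Since $n^2=O(m^2N)$, for $C=C_0+3$ this takes time $2^{o(\mu)}$. ∎

## 7. Conclusion

Under ETH, the exact determinant range of an interval matrix needs time $2^{\Theta(n^2)}$. Neither an identity midpoint nor very small radii change this, although both make regularity and linear systems easy. Strong regularity does help with approximation. For the magnitude, a factor $\exp(n^a)$ saves a factor $n^a$ in the exponent, up to polylogarithmic terms, and partial enumeration achieves this saving. For general matrices the saving is at most polylogarithmic.

These are worst-case results and do not predict behaviour on random matrices. It remains open whether the polylogarithmic factors in Sections 5 and 6 can be removed, and whether the exact range can be computed in time $O^*(2^{cn^2})$ for some $c<1$.
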